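# The Price of an Unknown Prior in Regression with Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A party holding $n$ labels wants to release noisy copies of them under $\varepsilon$-differential privacy (DP), with a loss close to that of the best randomizer for their unknown distribution. For labels taking $k$ values, Ghazi et al. (2023) bound the excess loss by $O(\sqrt{k/n})$. We determine the minimax excess loss for all $n$, $k$ and $\varepsilon$, up to a constant in the leading term and a $\mathrm{polylog}(n)$ factor in a second term. For constant $\varepsilon$ it is $\Theta(1/\sqrt n)$, even when $k$ is as large as $\exp(\sqrt n/\ln n)$. We also show that no mechanism that splits its budget between choosing a randomizer and running it can attain this rate for large $k$.

## 1 Introduction

Label DP (Chaudhuri & Hsu, 2011) protects the labels of a training set whose features are already known. Ghazi et al. (2023) proposed a simple, *feature-oblivious* way to deploy it for regression. The party holding the labels sends one $\varepsilon$-DP message containing a noisy copy of each label, and the party holding the features trains on it. They proved that, for a known label distribution, the least distortion is achieved by *randomized response on bins* (RR-on-Bins).

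The distribution is usually unknown. Their mechanism then spends a budget $\varepsilon_1$ on a noisy histogram, computes the best bins for it, and randomizes the labels with budget $\varepsilon-\varepsilon_1$. For a loss bounded by 1, it exceeds the known-prior optimum by $O(\sqrt{k/n})$. We ask how far this can be improved. The question differs from ordinary private estimation because the benchmark already uses the whole budget of every label.

**Our Contributions.** Write $\lambda=e^\varepsilon$. The table summarizes our results. All rates are capped at 1, and $\tilde\Theta$ hides $\mathrm{polylog}(n)$ factors only.

| Mechanism | Range | Excess loss |
|---|---|---|
| Ghazi et al. (2023) | $n>k/\varepsilon^2$ | $O(\sqrt{k/n})$ |
| Optimal (Theorem 10) | $k\le\lambda\le n$ | $\Theta(k/\sqrt{\lambda n})$ |
| Optimal (Theorem 10) | $k\ge\lambda$ | $\Theta(\sqrt{\lambda/n})+\tilde\Theta\big(\lambda\ln k/(\varepsilon n)\big)$ |
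| Any budget splitting (Theorem 11) | $k\ge\lambda$ | $\Omega\big(\sqrt{\lambda\ln(2k/\lambda)/n}\big)$ |

Thus the earlier bound is tight when $k\approx e^\varepsilon$, but beyond that point the leading term stops depending on $k$. For $\varepsilon=1$, a label set of size $\exp(\sqrt n/\ln n)$ costs $\Theta(n^{-1/2})$, just as three labels do, and this range is optimal up to the logarithm. At that size, every budget-splitting mechanism loses $\Omega(n^{-1/4}/\sqrt{\ln n})$ in the worst case, however its first step is designed.

Our mechanism gets past this barrier by charging each label *value* only for its own effect on the choice of bins. It locates the bins by a multiscale search in which the expensive, fine-scale steps involve few labels. Those labels pay by being randomized more heavily. The mechanism satisfies ordinary pure DP, and its loss guarantee holds on every dataset.

**Organization.** Section 2 defines the problem. Section 3 presents the mechanism, and Section 4 the lower bounds. Section 5 discusses related work and Section 6 open questions. Full proofs are in the Appendix.

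## 2 Preliminaries

Labels lie in a set $\mathcal Y\subset\mathbb R$ of size $k$, with extreme values $y_{\min},y_{\max}$. Throughout, $n,k\ge3$, $\varepsilon>0$, and
$$\lambda=e^\varepsilon,\qquad \alpha=1-e^{-\varepsilon},\qquad L=\ln n .$$
Note that $\frac12\min\{\varepsilon,1\}\le\alpha\le\min\{\varepsilon,1\}$. All implicit constants are absolute.

**Definition 1** (DP; Dwork et al., 2006). A mechanism $\mathcal A:\mathcal Y^n\to\mathbb R^n$ is *$\varepsilon$-DP* if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]$ for all measurable $S$ and all *adjacent* $D,D'$, meaning datasets that differ in one label. A *randomizer* is a mechanism that acts on a single label.

We use the losses of Ghazi et al. (2023, Assumption 4), scaled to be at most 1.

**Assumption 2.** The loss $\ell:\mathbb R^2\to\mathbb R_{\ge0}$ is at most 1 on $\mathcal Y^2$. Each $\ell(\cdot,y)$ is continuous, non-increasing to the left of $y$ and non-decreasing to its right. Each $\ell(a,\cdot)$ is non-increasing to the left of $a$ and non-decreasing to its right.

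For a prior $P$ on $\mathcal Y$, let $\mathcal L(\mathcal M;P)=\mathbb E_{y\sim P}\,\ell(\mathcal M(y),y)$. Let $\mathrm{OPT}(P)$ be its infimum over $\varepsilon$-DP randomizers $\mathcal M$.

**Definition 3** (Excess loss). For $y_1,\dots,y_n$ drawn i.i.d. from $P$ and $(\hat y_1,\dots,\hat y_n)=\mathcal A(y_1,\dots,y_n)$, let
$$\mathrm{Exc}(\mathcal A;P)=\mathbb E\,\frac1n\sum_i\ell(\hat y_i,y_i)-\mathrm{OPT}(P),\qquad R(n,k,\varepsilon)=\sup_{\mathcal Y,\ell}\ \inf_{\varepsilon\text{-DP }\mathcal A}\ \sup_P\ \mathrm{Exc}(\mathcal A;P).$$

The excess is non-negative, since $y_i\mapsto\hat y_i$ is an $\varepsilon$-DP randomizer once the other labels are fixed. For a mechanism that privately chooses a randomizer $\mathcal M$ and applies it to every label, one can also consider the *population excess* $\mathbb E\,\mathcal L(\mathcal M;P)-\mathrm{OPT}(P)$. This is the quantity in Ghazi et al. (2023, Theorem 7). Our bounds hold for both notions.

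**Definition 4** (Budget splitting). A mechanism *splits its budget* if it first computes a pair $(\varepsilon_1,\mathcal M)$, where $\mathcal M$ is an $(\varepsilon-\varepsilon_1)$-DP randomizer, and then applies $\mathcal M$ independently to each label. The first step must satisfy $\Pr[S\mid D]\le e^\eta\Pr[S\mid D']$ for all $\eta\ge0$, all adjacent $D,D'$, and all sets $S$ of pairs with $\varepsilon_1\le\eta$.

This includes every $\varepsilon_1$-DP first step with a fixed $\varepsilon_1$, and it also allows the split to be chosen adaptively.

For a multiset $A=\{a_1,\dots,a_d\}\subset[y_{\min},y_{\max}]$ of *bins*, put
$$\Lambda=d+\lambda-1,\qquad\rho=\Lambda/\lambda\ge1,\qquad\gamma=(\lambda-1)/\Lambda=\alpha/\rho .$$
RR-on-Bins returns the best bin for $y$ with probability $\gamma$, and a uniformly random bin otherwise. It is $\varepsilon$-DP, and its expected loss at $y$ is
$$f_A(y)=\frac1\Lambda\Big(\sum_j\ell(a_j,y)+(\lambda-1)\min_j\ell(a_j,y)\Big)\in[0,1].$$

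**Theorem 5** (Ghazi et al., 2023, Theorem 5). *For every $P$ on $\mathcal Y$, $\mathrm{OPT}(P)=\min_A\mathbb E_{y\sim P}f_A(y)$.*

## 3 Label DP Release Algorithm

### 3.1 Charging Labels by Their Value

The procedures below treat $n$ as a fixed public parameter and can be run on any multiset $D$ of labels. We write $D+y$ for $D$ with $y$ added.

**Definition 6** (Charges). A procedure with finitely many outcomes $\tau$, all of positive probability, has *charges* $c^\pm_\tau:\mathcal Y\to\mathbb R_{\ge0}$ if for all $D,y,\tau$,
$$-c_\tau^-(y)\le\ln\frac{\Pr[\tau\mid D+y]}{\Pr[\tau\mid D]}\le c_\tau^+(y).$$

Charges may depend on the outcome but not on $D$. By the chain rule, they add under adaptive composition. The next randomizer compensates for them by reporting heavily charged labels truthfully less often.

> **Algorithm 1: ChargedRR.**
> **Parameters:** bins $A$, charges $c^\pm$, threshold $v\ge0$. **Input:** a label $y$.
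> 1. Let $s(y)=\frac2\rho\big(c^+(y)+v\big)+\max\{c^-(y)-v,0\}$.
> 2. With probability $\gamma-s(y)$, return a bin minimizing $\ell(\cdot,y)$. Otherwise return a uniformly random bin.

**Lemma 7.** *Suppose that $A$ and $v$ are determined by the outcome $\tau$ of a procedure with charges $c_\tau^\pm\le\varepsilon/2$, and that $s(y)\le\gamma$ for all $\tau,y$. Running the procedure and then applying ChargedRR to each label is $\varepsilon$-DP. Given $\tau$, the expected loss at $y$ is at most $f_A(y)+s(y)$.*

Privacy therefore holds for every label, while the loss grows only by the *average* of $s$ over the dataset.

### 3.2 Finding the Bins Privately

Let $\hat P$ be the empirical distribution of the labels, and let $F(A)=\sum_{y\in D}f_A(y)$.

Let $V(a)$ be the sum over $y\in\mathcal Y$ of the variation of $\ell(\cdot,y)$ on $[y_{\min},a]$. It is continuous and at most $2k$. Choose one point for each multiple of $1/n$ that $V$ attains. This gives a public *grid* of $N\le3kn$ points, to which any bin can be moved while changing every loss by at most $1/n$. From now on bins lie on the grid, and Theorem 5 gives
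$$\min_AF(A)\le n\,\mathrm{OPT}(\hat P)+1.\tag{1}$$

A *cell* is a set $C$ of consecutive grid points. Let
$$w_y(C)=\frac12\sum_{a,a'\text{ consecutive in }C}|\ell(a,y)-\ell(a',y)|,\qquad W(C)=\sum_{y\in D}w_y(C).$$
We call $W(C)$ the *weight* of $C$. The values of $w_y$ on disjoint subcells of $C$ sum to at most $w_y(C)\le1$.

Our first subroutine divides a cell into lighter cells. Put $b^-=100L$, $b^+=100\ln(3kn^2)$ and $H=\lceil\log_2(3kn)\rceil$. Let $\mathcal T_t$ be the partition of $C$ obtained by $t$ rounds of halving, in which singletons stay unchanged. Let $\mu_t$ be the largest weight in $\mathcal T_t$.

> **Algorithm 2: Split$(C,m)$.**
> 1. Draw $t\in\{0,\dots,H-1\}$ with probability proportional to $e^{-b^-S_t/m}$, where $S_t=\max\{0,\ 0.7m-\mu_t,\ \mu_{t+1}-0.7m\}$.
> 2. Draw from $\mathcal T_t\cup\{\bot\}$, giving relative probability 1 to $\bot$ and $\varphi(W(B)/m-\frac12)$ to $B\in\mathcal T_t$. Here $\varphi(z)=\frac{b^-}{b^+}\min\{e^{b^-z},e^{b^+z}\}$.
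> 3. On $\bot$, leave $C$ undivided. On $B$, divide $C$ into the part left of $B$, the two halves of $B$, and the part right of $B$, omitting empty parts.

**Lemma 8.** *Split has charges $3b^\pm w_y(C)/m$. If $W(C)\le m$ and $\ln k\le n$, then with probability $1-O(n^{-9})$ all resulting cells have weight at most $0.8m$, and $C$ is divided only if $W(C)>0.4m$.*

The two slopes of $\varphi$ keep $\ln k$ out of the downward charge, which is the harder one for ChargedRR to absorb.

A *selection with parameter $\beta$* draws an option with probability proportional to $e^{-\beta\cdot\mathrm{score}}$. A *configuration* is a family of disjoint cells with positive integer multiplicities $d_C$ summing to $d$. Its *value* is the least $F(A)$ over all $A$ with $d_C$ bins in each $C$. To *freeze* a cell is to replace it by its leftmost point. For a configuration, define
$$r(y)=\frac2\Lambda\sum_C(d_C+\lambda-1)\,w_y(C).\tag{2}$$

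The operation $\mathrm{Refine}(\mathcal C,m,\beta)$ runs $\mathrm{Split}(C,m)$ on each cell $C\in\mathcal C$. It then makes a single selection, with parameter $\beta$, among all ways of distributing the multiplicities of these cells over their parts. The score of an option is the value of the resulting configuration. Parts that receive no bins are discarded.

For absolute constants $C_1$ and $C_0$, chosen large enough in that order, set
$$\xi_0=\sqrt{\lambda/n},\qquad\xi=C_0\Big(\xi_0+\frac{\lambda(L\ln k+L^{12})}{\alpha n}\Big),\qquad\kappa=C_1\xi_0L^6 .$$
Let $m_j=0.8^jn$, and let $J$ be the least index with $m_J\le\xi n/\lambda$. Let $\psi(x)=x^{-1/4}$ for $x\ge1$, and $\psi(x)=(1-\ln x)^2$ for $x<1$.

> **Algorithm 3: Labels party's mechanism.**
>
> If $\xi>\alpha$, select a grid point $a$ with score $F(\{a\})$ and parameter $\varepsilon/2$, and output it $n$ times. Otherwise proceed as follows.
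>
> 1. *Number of bins.* Call $d$ admissible if its $\rho$ is at most $\alpha/\xi$. For $p=0,1,\dots$, make a selection with parameter $2^p\xi_0$. The options are the admissible $d$ with $2^p\le\rho<2^{p+1}$, and "continue", which stands for all larger admissible $d$ if there are any. An option's score is the least $F(A)$ over the sizes it stands for. Stop when some $d$ is drawn, and start from the whole grid with multiplicity $d$.
> 2. *Crowded cells.* Call $C$ crowded if $d_C>L^3$. For $j=0,\dots,J-1$, run $\mathrm{Refine}(\text{crowded cells},m_j,\rho\xi_0/J)$. Then freeze the crowded cells.
> 3. *All cells.* For $j=0,\dots,J-1$, run $\mathrm{Refine}(\text{all cells},m_j,\beta_j)$, where $x_j=\Lambda m_j/n$ and $\beta_j=\rho\xi_0\psi(x_j)$. Then freeze all cells, obtaining $A$.
> 4. *Charges.* Let $u$ be the sum of the selection parameters in Steps 1 and 2, and of the $\beta_j$ with $x_j\ge1$. Let $\chi^\pm(y)$ be the total charge of all calls to Split, plus $\sum_{j:\,x_j<1}\beta_jr_j(y)$. Here $r_j$ is (2) at the start of round $j$ of Step 3.
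> 5. *Release.* Apply ChargedRR to each label, with $c^\pm=u+\chi^\pm$. Take $v=u$ if $\rho\kappa\le\alpha/12$, and $v=u+\kappa$ otherwise.

**Theorem 9.** *Under Assumption 2, Algorithm 3 is $\varepsilon$-DP, and on every dataset*
$$\mathbb E\,\frac1n\sum_i\ell(\hat y_i,y_i)\le\mathrm{OPT}(\hat P)+O(\xi).$$
*Under every prior, its excess loss and its population excess are $O(\xi)$.*

*Proof Sketch.* Scoring a configuration by its best completion ensures that a narrow optimum inside a cell is not overlooked. A label affects such a comparison only through the variation of its loss inside the surviving cells. Splitting a cell of weight $m$ charges about $(\ln k)/m$ per unit of weight, and hence about $(\ln k)/n$ on average over the dataset. Each round of Step 3 has $2^{O(d)}$ options, regardless of $k$. As the cells get lighter, the selections can be made sharper while their average charge falls, so both errors and charges are summable. Step 2 stops any one label from influencing too many bins at once. Appendix A has the full proof. ∎

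## 4 Lower Bounds

### 4.1 Arbitrary Mechanisms

Our main result combines Theorem 9 with matching lower bounds.

**Theorem 10.** *Let $n,k\ge3$, $\varepsilon>0$ and $\lambda=e^\varepsilon$.*

*(a) If $k\le\lambda$, then $R(n,k,\varepsilon)=\Theta\big(k/\sqrt{\lambda\max\{n,\lambda\}}\big)$.*

*(b) If $k\ge\lambda$, then*
$$\Omega\left(\min\left\{1,\ \sqrt{\frac\lambda n}+\frac{\lambda\ln k}{\varepsilon n}\right\}\right)\le R(n,k,\varepsilon)\le O\left(\min\left\{1,\ \sqrt{\frac\lambda n}+\frac{\lambda(\ln k+\ln^{11}n)\ln n}{\min\{\varepsilon,1\}\,n}\right\}\right).$$

Both sides of (b) are constant when $\varepsilon\ge\ln n$, so the only gap is a $\mathrm{polylog}(n)$ factor in the second term. The first term comes from priors under which about $\min\{k,\lambda\}$ labels are on the verge of deserving their own bin. The second comes from hiding about $\lambda$ rare labels in a large set. Part (a) is attained by the mechanism of Ghazi et al. (2023) with a different budget split, or by plain randomized response when $n<\lambda$. The proofs are in Appendices B and C.

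### 4.2 Mechanisms That Split the Budget

**Theorem 11.** *For all $n\ge3$, $\varepsilon>0$ and $k\ge\max\{3,\lambda\}$, there are $k$ labels and a loss satisfying Assumption 2 such that every budget-splitting mechanism has, under some prior, excess loss*
$$\Omega\Big(\min\Big\{1,\ \sqrt{\lambda\ln(2k/\lambda)/n}\Big\}\Big).$$
*The same holds for the population excess.*

*Proof Sketch.* Take a loss that forgives errors up to a fixed tolerance, and $\lceil\lambda\rceil$ distant clusters of labels. In each cluster, a $\Delta$ fraction of the mass lies on two side labels, and exactly one hidden point is within tolerance of both. Finding the hidden points requires $\varepsilon_1\Delta n/\lambda\gtrsim\ln(k/\lambda)$, and missing them costs $\Omega(\Delta)$. Spending $\varepsilon_1$ costs $\Omega(\varepsilon_1)$ on the remaining labels, although they say nothing about the hidden points. Balancing the two costs gives the bound. Appendix D has the full proof. ∎

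## 5 Related Work

Ghazi et al. (2021) found the optimal prior-aware randomizer for classification, and Ghazi et al. (2023) did so for regression. We know of no earlier improvement to the latter's $O(\sqrt{k/n})$ bound. Badanidiyuru et al. (2023) and Liu & Huang (2026) design other randomizers but also split the budget as in Definition 4. Liu & Ding (2026) instead estimate the prior on a separate subsample. Theorem 11 does not address that approach, while Theorem 10 covers every mechanism that releases all $n$ labels.

Kumar & Kargaran (2026) give minimax rates for learning a locally private predictor under squared loss, for local budgets up to $\ln4$. Their rates include an $n^{-1/2}$ term caused by nearly tied partitions, as in quantizer design (Bartlett et al., 1998). Our first lower bound also exploits near ties, through Assouad's method. In their model, training and prediction have separate budgets and act on different records, so the two do not compete.

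Charging records only for the computations that involve them is the idea behind individual privacy accounting (Ebadi et al., 2015; Feldman & Zrnic, 2021). Outcome-dependent accounting appears in Ligett et al. (2017) and Hartmann et al. (2022), and Definition 6 combines the two ideas. Our selections are exponential mechanisms (McSherry & Talwar, 2007), scheduled in the manner of chaining. Split follows Beimel et al. (2013) in choosing first a scale and then a heavy interval. The group-privacy steps in our lower bounds are packing arguments (Hardt & Talwar, 2010).

## 6 Conclusions and Future Directions

Once there are more than $e^\varepsilon$ label values, the leading cost of an unknown prior is $\sqrt{e^\varepsilon/n}$. Budget splitting provably misses this rate when $k\gg e^\varepsilon$.

Several questions remain. The polylogarithmic gap in Theorem 10(b) is open. Algorithm 3 has large constants and selects among exponentially many options in $d$, so an efficient version would be valuable. Our lower bounds are worst-case over Assumption 2, and particular losses may admit better rates. Finally, we measure the distortion of the labels, which need not track the test error of a trained model (Badanidiyuru et al., 2023). Charging by value may also help their unbiased randomizers.

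## References

- A. Badanidiyuru, B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, C. Zhang. Optimal unbiased randomizers for regression with label differential privacy. NeurIPS, 2023.
- P. Bartlett, T. Linder, G. Lugosi. The minimax distortion redundancy in empirical quantizer design. IEEE Trans. Inf. Theory, 1998.
- A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM, 2013.
- K. Chaudhuri, D. Hsu. Sample complexity bounds for differentially private learning. COLT, 2011.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- H. Ebadi, D. Sands, G. Schneider. Differential privacy: now it's getting personal. POPL, 2015.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, C. Zhang. Deep learning with label differential privacy. NeurIPS, 2021.
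- B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. V. Varadarajan, C. Zhang. Regression with label differential privacy. ICLR, 2023. arXiv:2212.06074.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- V. Hartmann, V. Bindschaedler, A. Bentkamp, R. West. Privacy accounting εconomics: improving differential privacy composition via a posteriori bounds. arXiv:2205.03470, 2022.
- M. Kumar, S. Kargaran. Optimal private learning and prediction from representations. arXiv:2612.17990, 2026.
- K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu. Accuracy first: selecting a differential privacy level for accuracy-constrained ERM. NeurIPS, 2017.
- H. Liu, Y. Ding. BlockRR: a unified framework of RR-type algorithms for label differential privacy. arXiv:2602.03277, 2026.
- H. Liu, R. Huang. RPWithPrior: label differential privacy in regression. arXiv:2601.22625, 2026.
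- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Analysis of Algorithm 3

### A.1 Proof of Lemma 7

ChargedRR differs from RR-on-Bins with probability at most $s(y)$, which gives the loss bound.

For privacy, let two datasets differ only in position $i$, where they hold $y$ and $y'$. Comparing both with the dataset that omits position $i$, the probabilities of $\tau$ have ratio at most $\exp(c^+(y)+c^-(y'))$. Given $\tau$, the outputs are independent, and those at other positions have the same law under both datasets. If $d=1$, the $i$th output is determined by $\tau$, and we are done since $c^\pm\le\varepsilon/2$.

Let $d\ge2$. On input $y$, the probability of any given bin index is at most
$$\frac\lambda\Lambda-\frac{d-1}d\,s(y)\le\frac\lambda\Lambda\,e^{-\rho s(y)/2}.$$
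On input $y'$, it is at least
$$\frac{1-\gamma+s(y')}d\ge\frac{1-\gamma}d\,e^{s(y')}=\frac1\Lambda\,e^{s(y')},$$
because $\ln$ has slope at least 1 on $[1-\gamma,1]$. The joint likelihood ratio is therefore at most
$$\lambda\exp\big(c^+(y)-\rho s(y)/2+c^-(y')-s(y')\big)\le\lambda e^{-v+v}=\lambda .\qquad∎$$

### A.2 Selections and Splits

**Lemma 12.** *Consider a selection with parameter $\beta$ among $q$ options. Its expected score exceeds the least score by at most $(\ln q)/\beta$. If adding $y$ always changes the scores by amounts lying in a common interval of length $\ell_y$, then the selection has charges $\beta\ell_y$.*

*Proof.* Let $Z$ be the normalizer. The entropy of the draw is $\beta\,\mathbb E[\mathrm{score}]+\ln Z\le\ln q$, and $\ln Z\ge-\beta\min\mathrm{score}$. This gives the first claim. Adding $y$ multiplies $Z$ by a weighted average of the factors that multiply its terms, and these factors are within $e^{\beta\ell_y}$ of each other. ∎

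*Proof of Lemma 8.* Adding $y$ changes each $S_t$ by at most $w_y(C)$ in absolute value. By Lemma 12, the first draw has charges $2b^-w_y(C)/m$.

In the second draw, let $z_B=W(B)/m-\frac12$ and $Z=1+\sum_B\varphi(z_B)$. Adding $y$ increases the $z_B$, by at most $w_y(C)/m$ in total. Away from zero,
$$0\le\varphi'\le b^+\varphi\qquad\text{and}\qquad\varphi'\le b^-(1+\varphi).$$
By the first bound, each $\ln\varphi(z_B)$ increases by an amount in $[0,b^+w_y(C)/m]$. By the second, $\partial\ln Z/\partial z_B\le b^-$, so $\ln Z$ increases by an amount in $[0,b^-w_y(C)/m]$. The second draw thus has charges $b^\pm w_y(C)/m$. Adding the two draws and using $b^-\le b^+$ proves the first claim.

For the second claim, note that $H$ and $b^+/b^-$ are $O(n)$. Consider three events.

1. A cell $B$ with $W(B)\le0.4m$ is drawn. This has probability at most $N\varphi(-0.1)\le n^{-10}$.
2. $W(C)\ge0.7m$ and $S_t>0.1m$. If $W(C)\ge0.7m$, some score is zero, since $\mu_0=W(C)$ and $\mu_H=0$. So this event has probability at most $Hn^{-10}$.
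3. $\mu_t\ge0.6m$ and $\bot$ is drawn. This has probability at most $1/\varphi(0.1)=O(n^{-9})$.

Suppose none occurs. Then $C$ is divided only if $W(C)>0.4m$. If $W(C)<0.7m$, the weight bound is trivial. Otherwise $\mu_t\ge0.6m$ and $\mu_{t+1}\le0.8m$, and a cell $B$ of weight more than $0.4m$ is drawn. Its halves have weight at most $0.8m$, and the parts outside it at most $0.6m$. ∎

Next, suppose $A$ and $A'$ both have $d_C$ bins in each cell $C$ of a configuration. Match their bins within cells. The losses at $y$ of a matched pair in $C$ differ by at most $2w_y(C)$. Bounding the sum and the minimum in $f_A$ separately gives
$$|f_A(y)-f_{A'}(y)|\le r(y)\le\frac2\rho\sum_Cd_C\,w_y(C),\tag{3}$$
where the last step uses $d_C+\lambda-1\le\lambda d_C$. In bounding $|f_A(y)-f_{A'}(y)|$, we may omit the cells on which $A$ and $A'$ agree.

Adding $y$ raises a minimum of $F$ by an amount between the least and greatest $f_A(y)$ over the candidates $A$. So, by Lemma 12, every selection in Steps 1–3 has charges equal to its parameter. By (3), the one in round $j$ of Step 3 also has charges $\beta_jr_j(y)$. Hence $u+\chi^\pm$ are valid charges for the entire search.

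### A.3 Proof of Theorem 9

Since $f_A(y)$ is at least $1-\gamma$ times the mean loss of the bins, every $A$ satisfies
$$\min_aF(\{a\})\le F(A)+\gamma n.\tag{4}$$

If $\xi>\alpha$, the single selection is $\varepsilon$-DP by Lemma 12. By (1), (4) and $\gamma\le\alpha$, its expected average loss is at most
$$\mathrm{OPT}(\hat P)+\frac1n+\alpha+\frac{2\ln N}{\varepsilon n}=\mathrm{OPT}(\hat P)+O(\xi).$$
Now assume $\xi\le\alpha$. Then $\lambda\le n$, $\ln k\le n$, $d\le\Lambda\le\lambda/\xi\le n$, and $1\le J=O(L)$. We will use $\lambda/\xi_0=n\xi_0$ repeatedly.

**Privacy.** The following bounds hold for every outcome and every $y\in\mathcal Y$. Since the $x_j$ form a geometric sequence,
$$u\le2\rho\xi_0+\rho\xi_0+\rho\xi_0\sum_{x_j\ge1}x_j^{-1/4}=O(\rho\xi_0).\tag{5}$$
As $\rho\le\alpha/\xi$, this is $O(\alpha/C_0)$.

The cells split in any one round are disjoint, and $\sum_{j<J}1/m_j\le5\lambda/(\xi n)$. The calls to Split therefore contribute at most $30b^\pm\lambda/(\xi n)$ to $\chi^\pm$. This is $O(L\xi_0)$ for the minus sign and $O(\alpha/C_0)$ for the plus sign.

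In Step 3, every cell that is not a singleton has $d_C\le L^3$, so $r_j(y)\le2L^3/\rho$ by (3). Also $x_j\ge\rho\xi\ge n^{-1/2}$, so $\psi(x_j)=O(L^2)$. The selections thus contribute $O(\xi_0L^6)$ to $\chi^\pm$.

For a suitable $C_1$, independent of $C_0\ge1$, we conclude that $\chi^-\le\kappa$ and $\chi^+\le\kappa+O(\alpha/C_0)$. Moreover,
$$\kappa^2\le C_1^2\,\alpha\xi/C_0\le C_1^2\alpha^2/C_0.\tag{6}$$
For large $C_0$, each of $u$, $\kappa$ and $\chi^+$ is at most $\alpha/12$. Hence $c^\pm\le\alpha/6$. With either choice of $v$,
$$\rho s(y)\le2\big(2u+\chi^+(y)+\kappa\big)+\alpha/12\le\alpha=\rho\gamma .$$
Lemma 7 now shows that the mechanism is $\varepsilon$-DP.

**Quality of the bins.** Say that a call to Split *fails* if $W(C)\le m$ but the conclusion of Lemma 8 is false. There are at most $2Jd$ calls, so failures contribute $O(1/n)$ to the expected average loss. Absent failures, induction shows that every cell refined in round $j$ of Step 2 or 3 has weight at most $m_j$, and every cell being frozen has weight at most $m_J$. For Step 2, this uses that a crowded cell has a crowded parent.

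By (1) and (4), some $A$ of admissible size has $F(A)\le n\,\mathrm{OPT}(\hat P)+1+\xi n$. Indeed, $d=1$ is admissible, and inadmissible sizes have $\gamma<\xi$.

In each selection, the best option has the same value as the current state. We bound the expected increases by Lemma 12, conditionally on any history without a failure.

- *Step 1.* The total increase is at most $\sum_{p\ge0}\ln(2^p\lambda+2)/(2^p\xi_0)=O(\lambda/\xi_0)=O(n\xi_0)$.
- *Step 2.* A divided cell multiplies the number of options by at most $(1+d_C)^3$. There are at most $d/L^3$ crowded cells, so the logarithm of the number of options is $O(d/L^2)$. Over $J$ rounds, the increase is $O\big(J^2d/(L^2\rho\xi_0)\big)=O(n\xi_0)$.
- *Step 3.* In round $j$, at most $q_j=\min\{d,\,2.5n/m_j\}$ cells are divided. By $\ln(1+z)\le\sqrt z$ and Cauchy–Schwarz, the logarithm of the number of options is at most $3\sqrt{q_jd}\le6\Lambda\min\{1,x_j^{-1/2}\}$. The total increase is at most
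$$6n\xi_0\Big(\sum_{x_j\ge1}x_j^{-1/4}+\sum_{x_j<1}(1-\ln x_j)^{-2}\Big)=O(n\xi_0).$$

Finally, by (3), each of the two freezing operations adds at most $2dm_J/\rho\le2\lambda m_J\le2\xi n$. Thus $\mathbb E\,F(A)/n\le\mathrm{OPT}(\hat P)+O(\xi)$.

**Cost of the charges.** Assume no call fails, and write $\bar g$ for the average of a function $g$ over the dataset. Each call to Split has average charge at most $3b^\pm/n$. By (3),
$$\beta_j\bar r_j\le2\beta_j\lambda m_j/n=2\xi_0x_j\psi(x_j),$$
and these terms sum to $O(\xi_0)$ over the rounds with $x_j<1$. Since $d\le\rho\lambda$,
$$\bar\chi^\pm=O\big(\xi_0+Lb^\pm\rho\lambda/n\big).\tag{7}$$
By (5) and (7), $\frac2\rho(2u+\bar\chi^+)=O(\xi)$. It remains to bound the rest of $\bar s$.

- If $\rho\kappa\le\alpha/12$, the rest is $\bar\chi^-$. By (7), this is $O(\xi_0+L^2\xi_0^2/\kappa)=O(\xi_0)$.
- Otherwise, the rest is $2\kappa/\rho\le24\kappa^2/\alpha$. By (6), this is $O(\xi)$.

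So $\mathbb E\,\bar s=O(\xi)$, and Lemma 7 gives the bound on every dataset.

**Random datasets.** Since $\mathrm{OPT}$ is an infimum of linear functions, $\mathbb E\,\mathrm{OPT}(\hat P)\le\mathrm{OPT}(P)$. This bounds the excess loss.

For the population excess, let $Z_d$ be the largest value of $|P(U)-\hat P(U)|$ over unions $U$ of at most $d$ intervals. The sublevel sets of $\ell(a,\cdot)$ are intervals. Integrating over levels gives, with $h=\lceil\lambda\rceil$,
$$\mathbb E_Pf_A-\mathbb E_{\hat P}f_A\le Z_1+\gamma Z_d\le Z_1+\gamma\lceil d/h\rceil Z_h\le2Z_h$$
for all $A$, because $\gamma(d/\lambda+1)\le1$. A class of VC dimension $q$ has expected maximal discrepancy $O(\sqrt{q/n})$ (Vershynin, 2018, Theorem 8.3.23). Here $q\le2h$, so $\mathbb EZ_h=O(\xi_0)$.

When ChargedRR is used, replacing a label by a fresh one changes the probability of any outcome of the search by a factor of at most $e^{\alpha/3}$. Hence the expectation of $s$ at a fresh label is at most $e^{\alpha/3}\,\mathbb E\,\bar s=O(\xi)$. ∎

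## B Upper Bounds in Theorem 10

The upper bound in (b) follows from Theorem 9.

For (a), subtract $\ell(y,y)$ from $\ell(a,y)$. This changes neither the excess nor the optimal bins, and keeps the loss in $[0,1]$. Randomized response on all of $\mathcal Y$ now has loss at most $k/\lambda$, which settles the case $n<\lambda$.

For $n\ge\lambda$, let $\varepsilon_1=\sqrt{\lambda/n}\le1<\varepsilon$. Add Laplace noise of scale $2/\varepsilon_1$ to the histogram, clip at zero, and normalize to obtain $P'$ (arbitrary if all entries vanish). Then apply the optimal $(\varepsilon-\varepsilon_1)$-DP RR-on-Bins for $P'$. Clipping does not increase the $\ell_1$ error and normalizing at most doubles it, so $\mathbb E\|P'-\hat P\|_1\le4k/(\varepsilon_1n)$.

Some optimal $A$ for $\hat P$ has $d\le k$. Indeed, if $d>k$, then some bin $a$ is not needed to attain any label's minimum, and $f_A$ is a convex combination of $f_{A\setminus a}$ and $f_{\{a\}}$.

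For this $A$, lowering the budget by $\varepsilon_1$ multiplies $1-\gamma=d/\Lambda\le k/\lambda$ by at most $e^{\varepsilon_1}$. The expected average loss is therefore at most
$$\mathrm{OPT}(\hat P)+O\Big(\frac{\varepsilon_1k}\lambda+\frac k{\varepsilon_1n}\Big)=\mathrm{OPT}(\hat P)+O\Big(\frac k{\sqrt{\lambda n}}\Big).$$
This total is $O(k/\lambda)$. Since $P'$ is $\varepsilon_1$-DP, the expected loss on a fresh label is at most $e^{\varepsilon_1}$ times the expected average loss. That adds only $O(k/\sqrt{\lambda n})$ to the population excess. ∎

## C Lower Bounds in Theorem 10

We call $1-\ell$ the *gain*. In this section,
$$\ell(a,y)=1-\max\big\{0,\ \min\{1-2|a-y|,\ a,\ y\}\big\},$$
which satisfies Assumption 2. For a positive integer $y$, the gain is 1 at $a=y$ and 0 when $|a-y|\ge\frac12$. For $y=0$, it is always 0.

Lemmas 13 and 14 together give the lower bounds in Theorem 10. Both bound the gain of a single output $\hat y_i$. Applied to an additional, fresh label, they also bound the population excess.

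**Lemma 13.** $R(n,k,\varepsilon)=\Omega\Big(\frac{\min\{k,\lambda\}}\lambda\,\min\big\{1,\sqrt{\lambda/n}\big\}\Big)$.

*Proof.* Take $\mathcal Y=\{1,\dots,k\}$ and
$$h=\min\Big\{\Big\lfloor\frac{k-1}2\Big\rfloor,\lfloor\lambda\rfloor\Big\},\qquad\theta=\frac1{\lambda+2h},\qquad\Delta=\frac18\min\{1,(n\theta)^{-1/2}\}.$$
Draw $\sigma\in\{\pm1\}^h$ uniformly. The prior $P_\sigma$ gives mass $\lambda\theta$ to label 1. For $j\le h$, it gives masses $\theta(1+\sigma_j\Delta)$ and $\theta(1-\sigma_j\Delta)$ to labels $2j$ and $2j+1$.

Randomized response on label 1 and the heavier label of each pair has gain
$$\frac\lambda{\lambda+h}\,\theta(\lambda+h+h\Delta)\ge\lambda\theta+\theta\Delta h/2 .$$

Now fix an $\varepsilon$-DP mechanism and an index $i$, and condition on the other labels $y_{-i}$. Let $z_y$ be the probability that $|\hat y_i-y|<\frac12$ when $y_i=y$. These output events are disjoint, so comparison with the input $y_i=1$ gives $z_1+\sum_{y>1}z_y/\lambda\le1$. With $\bar\sigma_j=\mathbb E[\sigma_j\mid y_{-i}]$, the conditional gain is at most
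$$\theta\Big(\lambda z_1+\sum_{y>1}z_y\Big)+\theta\Delta\sum_j\bar\sigma_j(z_{2j}-z_{2j+1})\le\lambda\theta+\theta\Delta\sum_j|\bar\sigma_j| .$$

The quantity $\mathbb E|\bar\sigma_j|$ is the total variation distance between the laws of $y_{-i}$ given $\sigma_j=1$ and given $\sigma_j=-1$. Two priors differing only in $\sigma_j$ have KL divergence $2\theta\Delta\ln\frac{1+\Delta}{1-\Delta}\le8\theta\Delta^2$. Convexity and Pinsker's inequality give $\mathbb E|\bar\sigma_j|\le2\Delta\sqrt{n\theta}\le\frac14$.

The excess, averaged over $\sigma$, is thus at least $\theta\Delta h/4$. To finish, use $\frac1{3\lambda}\le\theta\le\frac1\lambda$ and $h\ge\min\{k,\lambda\}/4$. ∎

**Lemma 14.** *If $k\ge\lambda$, then $R(n,k,\varepsilon)=\Omega\big(\min\{1,\lambda\ln k/(\varepsilon n)\}\big)$.*

*Proof.* Let $h=\lfloor\lambda\rfloor$ and $K=\lfloor(k-1)/h\rfloor$. If $\varepsilon>0.1$ and $K<16\lambda^2$, then $\ln k=O(\varepsilon)$ and Lemma 13 suffices. In the remaining cases, $K\ge2$ and $k\le K^2$.

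Take $\mathcal Y=\{0,\dots,k-1\}$, and form $h$ disjoint blocks of $K$ positive labels. Independently draw a uniform label $t_j$ from each block. The prior gives mass $\Delta/h$ to each $t_j$ and the rest to 0, where
$$\Delta=\min\Big\{1,\ \frac{h\ln K}{20\,\varepsilon n}\Big\}.$$
Randomized response on the $t_j$ has gain $\Delta\lambda/(\lambda+h-1)$.

Condition on which samples are 0 and on the blocks of the others. This pattern is independent of the $t_j$. Suppose sample $i$ is one of $n_j$ samples in block $j$. Changing $t_j$ changes $n_j$ labels, so for any $t,t'$ in the block,
$$\Pr\big[|\hat y_i-t|<\tfrac12\ \big|\ t_j=t\big]\le e^{\varepsilon n_j}\Pr\big[|\hat y_i-t|<\tfrac12\ \big|\ t_j=t'\big].$$
Fixing $t'$ and averaging over $t$ bounds the conditional gain by $e^{\varepsilon n_j}/K$.

Given only that sample $i$ is in block $j$, Markov's inequality gives $n_j\le1+10n\Delta/h$ with probability at least $0.9$. In that case $e^{\varepsilon n_j}\le\lambda\sqrt K$. The mechanism's gain is therefore at most $\Delta(0.1+\lambda/\sqrt K)$.

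If $\varepsilon\le0.1$, this is below $0.9\Delta$, while $h=1$ and the benchmark gains $\Delta$. If $K\ge16\lambda^2$, it is at most $0.35\Delta$, while the benchmark gains at least $\Delta/2$. In both cases the excess is at least $\Delta/10$. ∎

## D Proof of Theorem 11

Let $h=\lceil\lambda\rceil\ge2$ and $K=\lfloor k/(2h)\rfloor$. If $K<576$, then $k=O(\lambda)$ and the instance of Lemma 13 suffices. Otherwise $2k/\lambda\le K^2$, so it is enough to prove a bound of $\Omega(\eta)$, where
$$\eta=\min\Big\{1,\ \sqrt{\frac{h\ln K}{4n}}\Big\}.$$

**The instance.** Let $\ell(a,y)=\min\{1,\ 2\max\{|a-y|-K,0\}\}$. The gain is 1 when $|a-y|\le K$, and it vanishes outside $U(y)=(y-K-\frac12,\ y+K+\frac12)$.

Put $o_j=10Kj$. The labels are $o_j+t\pm K$ for $j\in[h]$ and $t\in[K]$, padded arbitrarily to $k$ labels. They include the *centers* $o_j$.

Draw $t_1,\dots,t_h\in[K]$ independently and uniformly, and let $\Delta=\eta/12$. To sample from the prior, choose a uniform cluster $j$. With probability $1-\Delta$, output its center. Otherwise output one of its two *side labels* $o_j+t_j\pm K$, with a uniform sign.

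Let $G(x,q)=x/(x+q-1)$ and $G^*=G(\lambda,h)$. Randomized response on the $h$ points $o_j+t_j$ has gain $G^*$.

**The gain of one randomizer.** Let $\mathcal M$ be $(\ln x)$-DP, let $U_1,\dots,U_q$ be disjoint, and let $z_j=\Pr[\mathcal M(y^j)\in U_j]$ for some labels $y^j$. Summing the inequalities $z_j+\sum_{j'\ne j}z_{j'}/x\le1$ gives
$$\frac1q\sum_jz_j\le G(x,q).\tag{8}$$
We also have
$$G^*-G(\lambda,2h)\ge\frac16,\qquad G^*-G(\lambda e^{-\eta},h)\ge\frac\eta6.\tag{9}$$
The first difference equals $\lambda h/\big((\lambda+h-1)(\lambda+2h-1)\big)\ge\lambda h/(2\lambda\cdot3h)$. For the second, $\partial G(x,h)/\partial\ln x=\omega/(1+\omega)^2$ with $\omega=x/(h-1)$, and $\omega\in[1/e,2]$ on the relevant range.

Now let $\mathcal M$ be $(\varepsilon-\varepsilon_1)$-DP. By (8), its average gain on the centers is at most $G(\lambda e^{-\varepsilon_1},h)$.

Write $I_j(t)=(o_j+t-\frac12,\ o_j+t+\frac12)$. The sets $U(y)$ of the $2h$ side labels become disjoint once $I_j(t_j)$ is removed from the two in each cluster $j$. Let $Q$ be the law of $\mathcal M(o_1)$. By (8) and privacy, the average gain on the side labels is at most $G(\lambda,2h)+X$, where
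$$X=\frac1h\sum_j\min\big\{1,\ \lambda Q(I_j(t_j))\big\}.$$

By (9), the total gain is at most $G^*-\eta/6+\Delta=G^*-\Delta$ if $\varepsilon_1>\eta$. It is at most $G^*-\Delta/6+\Delta X$ otherwise. So the population excess, averaged over the $t_j$, is at least
$$\Delta\Big(\frac16-\mathbb E\big[X\,\mathbf 1\{\varepsilon_1\le\eta\}\big]\Big).\tag{10}$$

**A small budget misses the hidden points.** Let $\Pi$ record the cluster and type (center, left or right) of every sample. It is independent of the $t_j$. Let $n_j$ be the number of side samples in cluster $j$.

Changing $t_j$ changes $n_j$ labels. Iterating the inequality in Definition 4 gives, for all $t,t'\in[K]$,
$$\mathbb E\big[Q(I_j(t))\,\mathbf 1\{\varepsilon_1\le\eta\}\ \big|\ \Pi,\,t_j=t\big]\le e^{\eta n_j}\,\mathbb E\big[Q(I_j(t))\ \big|\ \Pi,\,t_j=t'\big].$$
Averaging over $t$ and $t'$,
$$\mathbb E\big[Q(I_j(t_j))\,\mathbf 1\{\varepsilon_1\le\eta\}\ \big|\ \Pi\big]\le\frac{e^{\eta n_j}}K\,\pi_j,\qquad\text{where }\pi_j=\mathbb E\Big[Q\Big(\bigcup_tI_j(t)\Big)\ \Big|\ \Pi\Big].$$
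All the intervals $I_j(t)$ are disjoint, so $\sum_j\pi_j\le1$.

By Markov's inequality, $n_j>24n\Delta/h$ with probability at most $1/24$. Otherwise $\eta n_j\le2n\eta^2/h\le\frac12\ln K$. Therefore
$$\mathbb E\big[X\,\mathbf 1\{\varepsilon_1\le\eta\}\big]\le\frac1{24}+\frac\lambda{h\sqrt K}\le\frac1{12},$$
and (10) is at least $\Delta/12=\eta/144$. This proves the claim for the population excess.

**The released labels.** The prior has $3h$ atoms and the loss lies in $[0,1]$. The two notions of excess thus differ by at most $\frac12\mathbb E\|\hat P-P\|_1\le\sqrt{h/n}$. If $\eta\ge288\sqrt{h/n}$, the excess loss is at least $\eta/288$. Otherwise $\eta=O(\min\{1,\sqrt{\lambda/n}\})$, and the instance of Lemma 13 gives the bound. ∎
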